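# Tightness of the Clutter Relaxation at Polynomial Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chordal graph conjecture stated that the *clutter inequalities* and one lower bound describe the chordal graph polytope. It would have reduced structural learning of decomposable models to one explicit linear program, but it is false. We prove that this linear program nevertheless solves the learning problem at a polynomial sample size. For a sample from any strictly positive discrete distribution, decomposable or not, its optimal vertices are with high probability exactly the BIC-optimal chordal graphs. The sample size needed is polynomial in the dimension of the smallest decomposable model containing the distribution and in the inverse strength of the weakest edge. We assume neither faithfulness, nor bounded degree, nor a numerical lower bound on probabilities. For decomposable distributions of bounded degree, a fixed clique size limit and a heavier penalty, logarithmically many observations suffice. For arbitrary data, the relaxation approximates the likelihood gain within a factor depending only on the clique size limit. Finally, we show that tightness can fail for distributions with zeros, and that the dual form of the conjecture fails by a factor linear in the number of variables.

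**Keywords:** Learning decomposable models; chordal graph polytope; clutter inequalities; integrality gap; sample complexity.

## 1. Introduction

This theoretical paper concerns structural learning of *decomposable models*, the graphical models of chordal undirected graphs (Lauritzen, 1996). In the score-based approach one seeks the chordal graph that optimizes a criterion such as BIC (Schwarz, 1978). The task is NP-hard already for the maximum likelihood criterion and cliques of size three (Srebro, 2003).

Studený and Cussens (2017) proposed to treat it by *integer linear programming*. They encode a graph by its *characteristic imset* (Hemmecke et al., 2012), which makes the score linear, and call the convex hull of these vectors the *chordal graph polytope*. They found a large class of its facets, given by *clutter inequalities*, and conjectured that only one other facet exists. Studený et al. (2020, 2021) restated the conjecture in terms of a *dual polyhedron* and disproved it for six nodes.

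Their counter-example is an objective function built for the purpose. It leaves open the question behind the conjecture: if the objective comes from data, does linear programming over the clutter inequalities find the optimal model, and how many observations does this take?

Our main result is that polynomially many observations suffice for every strictly positive distribution. The relaxation then has integral optimal vertices, so it finds the best model and certifies its optimality without any branching. The distribution need not be decomposable, and no limit on the clique size is required. If a fixed limit is imposed, and some triangulation of the true graph respects it, the linear program has polynomial size.

There are two obstacles to such a bound. First, for $n$ variables the relaxation has dimension about $2^n$, so general sensitivity estimates for linear programs involve constants doubly exponential in $n$. Second, for $M$ observations the sampling errors in the objective have order $\sqrt M$, while the BIC penalty has order only $\log M$. We overcome both by one consequence of the clutter inequalities whose constant is linear in $n$.

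Other approaches give guarantees of different kinds. Dynamic programming (Kangas et al., 2014) is always exact but takes exponential time. Sesh Kumar and Bach (2013) proposed another convex relaxation and studied its gap experimentally. Karger and Srebro (2001) gave an approximation algorithm for bounded cliques. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn junction trees by independence tests, which do not certify that a score is optimal. For Gaussian data, Niu et al. (2021) showed that Bayesian scores concentrate on minimal triangulations of the true graph. Their result describes the optimum over graphs, whereas we must also exclude all fractional competitors.

### 1.1 Content of this paper

Section 2 fixes the notation and derives elementary consequences of the clutter inequalities. Section 3 contains the main result, Theorem 7, together with a high-dimensional variant and a bound valid for arbitrary data. The longer proofs are in Appendices A–C. The concluding Section 4 shows by examples where the clutter inequalities cease to suffice.

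## 2. Basic concepts

Let $N$ be a set of $n\ge2$ variables. An integer $k\ge2$ is the *clique size limit*; the choice $k\ge n$ means no limit. We abbreviate $S\cup\{v\}$ to $Sv$ and $\{u,v\}$ to $uv$. The indicator of a statement is $\delta(\cdot)$. For vectors indexed by subsets of $N$, the unit vector at $S$ is $\delta_S$ and the scalar product is $\langle\cdot,\cdot\rangle$. Logarithms are natural.

For a set function $h$ and distinct $u,v\notin S$ put
$$h(u,v\mid S):=h(Su)+h(Sv)-h(Suv)-h(S).$$
The function is *submodular* if all these numbers are non-negative and *supermodular* if they are all non-positive.

### 2.1 Chordal graphs and triangulations

A graph is *chordal* iff it has a *perfect ordering*, that is, an ordering in which the set $B_v$ of earlier neighbours of every node $v$ is complete. Any complete set of a chordal graph can be placed at the start of such an ordering.

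A *triangulation* of a graph $H$ over $N$ is a chordal graph over $N$ containing all edges of $H$. It is a *$k$-triangulation* if its cliques have at most $k$ nodes. We write $\mathrm{comp}(W)$ for the collection of node sets of the components of the induced subgraph $H[W]$. The set of nodes outside $R$ with a neighbour in $R$ is $\partial R$.

### 2.2 Characteristic imsets and the clutter relaxation

The *characteristic imset* of a chordal graph $G$ is $c_G(S):=\delta(S\text{ is complete in }G)$. We consider vectors $c$ with $c(S)=1$ for $|S|\le1$. The letter $m$ always denotes the superset Möbius inversion of $c$, determined by $c(S)=\sum_{T\supseteq S}m(T)$. In particular,
$$\sum_T m(T)=1,\qquad \sum_{T\ni j}m(T)=1,\qquad\sum_{T\not\ni j}m(T)=0\qquad(j\in N).\tag{1}$$
If $f(T)=\sum_{S\subseteq T}\kappa(S)$, then $\langle m,f\rangle=\langle c,\kappa\rangle$. For a perfect ordering of $G$ one has
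$$m_G=\delta_\emptyset+\sum_{v\in N}(\delta_{B_vv}-\delta_{B_v}),\tag{2}$$
because a non-empty set is complete iff it lies in $B_vv$ for its last node $v$.

**Definition 1 (clutter relaxation)** A *filter* is a system of non-empty subsets of $N$ closed under supersets. The *clutter relaxation* $Q_N^k$ consists of the vectors $c$ with $c(N)\ge0$, with $c(S)=0$ for $|S|>k$, and with
$$\sum_{T\in\mathcal F}m(T)\ge1\qquad\text{for every filter }\mathcal F\text{ containing a singleton.}\tag{3}$$
We write $Q_N$ if there is no clique size limit.

The inequalities (3) are the clutter inequalities, and they hold for all chordal graphs (Studený and Cussens, 2017). If $\mathcal L$ is the clutter of minimal sets in $\mathcal F$, the left side of (3) equals $\sum_{\emptyset\ne\mathcal B\subseteq\mathcal L}(-1)^{|\mathcal B|+1}c(\bigcup\mathcal B)$. The chordal graph conjecture said that $Q_N$ is the convex hull of the vectors $c_G$.

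### 2.3 Elementary consequences of the clutter inequalities

**Lemma 2 (basic facts on the relaxation)** Let $c\in Q_N^k$.

(a) If $j\in N$ and $g$ is non-decreasing on the subsets of $N\setminus\{j\}$, then $\sum_{T\not\ni j}m(T)g(T)\ge0$.

(b) If $f$ is non-decreasing, then $\langle m,f\rangle\ge f(\emptyset)$.

(c) Let $h$ be submodular. Order $N$ and let $U_v$ be the set of nodes after $v$. Let $E'$ be a possibly empty set of pairs $(u,v)$, with $u$ before $v$, such that $h(u,v\mid S\cup U_v)\ge\varepsilon$ whenever $u,v\notin S$ and $|S|<k$. Then
$$\langle m,h\rangle\ge h(N)+\varepsilon\sum_{(u,v)\in E'}(1-c(uv)).$$

In (a) and (b), monotonicity is needed only among sets of size at most $k$.

**Proof** The last sentence holds because $m$ vanishes on larger sets, where the function can be replaced by a large constant.

(a) The function $g$ is a constant plus a non-negative combination of indicators of its upper level sets $\mathcal G$, with $\emptyset\notin\mathcal G$. Apply (3) to the filter $\mathcal G\cup\{T:j\in T\}$ and use (1).

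(b) We may assume $f(\emptyset)=0$. Order $N$ and group the sets $T\ne N$ by their first missing node $j$. The function $f(T)\,\delta(T\text{ contains all nodes before }j)$ is non-decreasing, so each group contributes a non-negative amount by (a). Moreover, $m(N)f(N)=c(N)f(N)\ge0$.

(c) Put $g_v(T):=h(T\cup U_v)-h(Tv\cup U_v)$. Telescoping gives $h(T)-h(N)=\sum_{v\notin T}g_v(T)$. The function
$$g_v(T)-\varepsilon\sum_{u:\,(u,v)\in E'}\delta(u\in T)$$
is non-decreasing on the sets of size at most $k$ that avoid $v$. Apply (a), note that $\sum_{T\ni u,\,T\not\ni v}m(T)=1-c(uv)$, and sum over $v$. ∎

After passing to complements and changing the sign, families of functions as in (a) are the *population monotonic allocation schemes* of cooperative game theory. Parts (a) and (c) adapt two observations of Sprumont (1990): the decomposition into simple games with a veto player, and the scheme for convex games. Norde and Reijnierse (2002) studied the corresponding dual cone.

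Parts (a) and (b) give $0\le c(Sv)\le c(S)\le1$. Hence $Q_N^k$ is a polytope, and the restriction of $c$ to the subsets of $A\subseteq N$, $|A|\ge2$, lies in $Q_A^k$.

By Farkas' lemma, (a) says that the restriction of $m$ to the sets avoiding $j$ is a non-negative combination of vectors $\delta_{Sv}-\delta_S$ with $j\notin Sv$ and $|S|<k$. Conversely, (a) implies (3). For fixed $k$, optimization over $Q_N^k$ is therefore a linear program with $O(n^{k+1})$ variables and constraints.

### 2.4 Distributions and scores

Let variable $i$ have $r_i\ge2$ states and put $r_T:=\prod_{i\in T}r_i$. The *dimension* of the model of $G$ is $\sum_Tm_G(T)(r_T-1)$.

The data are $M$ independent observations from a distribution $P$. Let $h(T)$ and $\hat h(T)$ be the true and the empirical entropy of the variables in $T$. Both functions are submodular, and $h(u,v\mid S)$ is the conditional mutual information. Given a penalty weight $\gamma$, put
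$$F(T):=M\hat h(T)+\gamma\,(r_T-1).$$
Then $\langle m_G,F\rangle$ is minus the maximized log-likelihood plus $\gamma$ times the dimension. The learning task is to minimize it. The BIC score corresponds to $\gamma=\frac12\log M$.

We say that $P$ is *Markov over* $H$ if it has the global Markov property with respect to $H$. A strictly positive $P$ is Markov over its *dependence graph*, whose edges are the pairs with $h(u,v\mid N\setminus uv)>0$ (Lauritzen, 1996, Theorem 3.7).

## 3. Tightness of the relaxation

We measure how far a point of the relaxation is from containing a given graph $H$.

**Definition 3 (deficit and component sums)** The *deficit* of $c$ is
$$\Delta_H(c):=\sum_{uv\text{ an edge of }H}(1-c(uv)).$$
For a real function $\sigma$ on the non-empty connected sets of $H$, its *component sum* is
$$f_\sigma(T):=\sum_{R\in\mathrm{comp}(N\setminus T)}\sigma(R).$$

There may be exponentially many connected sets, and $\sigma$ may vary arbitrarily among them. The clutter inequalities still control every component sum with a linear constant.

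**Lemma 4 (bound on component sums)** If $c\in Q_N$ and $0\le\sigma\le1$, then
$$|\langle m,f_\sigma\rangle|\le n\,\Delta_H(c).$$
For arbitrary $\sigma$ one has $|\langle m,f_\sigma\rangle|\le2n\,\Delta_H(c)\max|\sigma|$.

**Proof** Let $q(T)$ and $e(T)$ be the numbers of components and edges of $H[N\setminus T]$. The cycle space of this graph has dimension
$$z(T)=e(T)-|N\setminus T|+q(T).$$
The cycle spaces for $T$ and $T'$ intersect in the one for $T\cup T'$, and their sum lies in the one for $T\cap T'$. Thus $z$ is supermodular. Since $z(N)=0$, Lemma 2(c) gives $\langle m,z\rangle\le0$. By (1), the term $|N\setminus T|$ contributes zero and $\langle m,e\rangle=-\Delta_H(c)$. Hence
$$\langle m,q\rangle\le\Delta_H(c).\tag{4}$$

For $j\notin T$, let $R$ be the component of $H[N\setminus T]$ containing $j$ and put
$$g_j^\pm(T):=\frac{n\pm\sigma(R)}{|R|}.$$
When $T$ grows, $R$ either stays the same or shrinks from some size $s$, $2\le s\le n$, to size at most $s-1$. Since
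$$\frac{n+1}{s}\le\frac{n}{s-1}\qquad\text{and}\qquad\frac ns\le\frac{n-1}{s-1},$$
both functions $g_j^\pm$ are non-decreasing. Their sums over $j\notin T$ are $nq(T)\pm f_\sigma(T)$. Lemma 2(a) gives $|\langle m,f_\sigma\rangle|\le n\langle m,q\rangle$, and (4) proves the first claim. For the second, split $\sigma$ into its positive and negative parts. ∎

The lemma is used twice. It controls the leading sampling error, which turns out to be a component sum. It also bounds the penalty that a fractional point can save by partly omitting edges, as stated next and proved in Appendix A.

**Theorem 5 (stability inequality)** Let $K$ be non-decreasing and supermodular with $K(\emptyset)=0$. Assume that $H$ has a $k$-triangulation, and let $\tau$ be the least value of $\langle m_G,K\rangle$ over such triangulations. Then
$$\langle m,K\rangle\ge\tau\,\bigl(1-n\,\Delta_H(c)\bigr)\qquad\text{for every }c\in Q_N^k.$$

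**Definition 6 (strength and tightness)** The *strength* of a pair $uv$ is
$$\max_{U\subseteq N\setminus uv}\ \ \min_{S\subseteq N\setminus uv,\ |S|<k}h(u,v\mid S\cup U).$$
The relaxation is *tight over $H$* if every vertex of $Q_N^k$ minimizing $\langle m,F\rangle$ is the characteristic imset of a $k$-triangulation of $H$.

The strength is at least $h(u,v\mid N\setminus uv)$. It is also at least the smallest conditional mutual information of $u$ and $v$ given fewer than $k$ variables, which is the more useful bound at nodes of high degree. Every $c_G$ in $Q_N^k$ is a vertex of it. So in the tight case the optimal vertices are exactly the optimal chordal graphs within the clique size limit.

We can now state the main result. Its proof is in Appendix B.

**Theorem 7 (tightness at polynomial sample size)** Let $P$ be Markov over a graph $H$ whose edges have strength at least $\varepsilon\in(0,1]$. Assume that $H$ has a $k$-triangulation of dimension $d$. Let $\alpha\in(0,1)$ and $\beta:=\log r_N$. If
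$$\gamma\ge5\log\frac{16n}{\alpha},\qquad M>\frac{n^3d\,\gamma}{\varepsilon},\qquad M\ge\frac{32\,n^6\beta^2}{\varepsilon^2}\log\frac{2^{n+2}}{\alpha},\tag{5}$$
then the relaxation is tight over $H$ with probability at least $1-\alpha$.

**Corollary 8 (the BIC score)** Let $P$ be any strictly positive distribution and $H$ its dependence graph. Let $\varepsilon\in(0,1]$ be a lower bound on the strengths of its edges and $d$ the least dimension of a triangulation of $H$. If
$$M\ge\Bigl(\frac{16\,d}{\varepsilon\,\alpha}\Bigr)^{10},$$
then, with probability at least $1-\alpha$, the BIC-optimal vertices of $Q_N$ are exactly the characteristic imsets of the BIC-optimal chordal graphs. The same holds under a clique size limit $k$ if $H$ has a $k$-triangulation and $d$ is its dimension.

**Proof** The edges of the dependence graph have positive strength, so $\varepsilon$ exists. One has $d\ge\sum_i(r_i-1)\ge\max(n,\beta)$. With $\gamma=\frac12\log M$ the first condition in (5) follows at once, and the second follows from $M/\log M\ge\sqrt M$. The right side of the third is at most $96d^9/(\varepsilon^2\alpha)$. ∎

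**Example 1** Let the variables be binary, let $H$ be a cycle of length $n\ge4$ and let $k=3$. The cycle has exponentially many $3$-triangulations. All their models contain $P$ and have dimension $4n-5$, so the BIC optimum is decided by sampling noise alone. By Corollary 8, a linear program with $O(n^4)$ variables still selects the best of them and certifies its optimality.

If the chordless cycles of $H$ are confined to small pieces, the sample can be much smaller than $n$. The next theorem, also proved in Appendix B, covers every chordal $H$ of bounded degree through the choice $H^+=H$.

**Theorem 9 (tightness at logarithmic sample size)** For all $k,r\ge2$ and $\nu\ge1$ there is a constant $C$ with the following property. Let $r_i\le r$ for all $i$, and let $P$ be Markov over $H$ with $h(u,v\mid N\setminus uv)\ge\varepsilon$ on every edge, where $0<\varepsilon\le1$. Assume that $H$ has a $k$-triangulation. Assume also that it has a triangulation $H^+$ of maximum degree at most $\nu$ in which any two distinct cliques intersect in a complete set of $H$. If $\alpha\in(0,1)$ and
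$$C\sqrt{M\log(n/\alpha)}\le\gamma\le\varepsilon M/C,$$
then the relaxation is tight over $H$ with probability at least $1-\alpha$. Such $\gamma$ exists once $M\ge C^4\varepsilon^{-2}\log(n/\alpha)$.

When the clique size limit is too small for the distribution, NP-hardness speaks against tightness. The gap nevertheless stays bounded independently of $n$, as proved in Appendix C.

**Theorem 10 (arbitrary data)** Let $w$ be non-decreasing with $w(\emptyset)=0$. For every $c\in Q_N^k$ there is a chordal graph $G$ with cliques of size at most $k$ such that
$$\langle m_G,w\rangle\ge(8k)^{-k}\langle m,w\rangle.$$

This applies to $w(T)=M\bigl(\sum_{i\in T}\hat h(\{i\})-\hat h(T)\bigr)$, for which $\langle m_G,w\rangle$ is the gain in log-likelihood over the model of complete independence. For comparison, the approximation ratio of Karger and Srebro (2001), obtained from a different linear program, is $8^{k-1}(k-1)!\,k!$ in our notation.

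## 4. Conclusion: limits of the clutter inequalities

The results above do not hold because the conjecture is nearly true. We show that it fails by the largest possible order of magnitude, and that positivity cannot be omitted from Corollary 8. One fractional point serves both purposes.

**Example 2** Take 19 nodes: $o$, $a_0,a_1$, $b_1,\dots,b_4$, and a node $y=y_{s,ij}$ for each $s\in\{0,1\}$ and $1\le i<j\le4$. Define $c$ by
$$m=\delta_{\{o\}}+\sum_s(\delta_{oa_s}-\delta_{\{o\}})+\frac12\sum_{s,i}(\delta_{oa_sb_i}-\delta_{oa_s})+\frac12\sum_{y=y_{s,ij}}\ \sum_{l\in\{i,j\}}(\delta_{ya_sb_l}-\delta_{a_sb_l}).\tag{6}$$
More generally, take $t$ copies of this construction sharing only the node $o$ and the first term of (6). Then $n=18t+1$.

We claim that $c\in Q_N^3$. Only (3) needs an argument. Given a filter containing a singleton $\{z\}$, choose a copy and a node $y=y_{s,ij}$ in it such that $z$ is among $o,a_0,a_1,b_1,\dots,b_4,y$. Every bracket in (6) has a non-negative sum over the filter. We may therefore discard the brackets of the other copies and of the other $y$-nodes.

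What remains is the average of two vectors of the form (2) over these eight nodes. In the first, attach $b_i$ to $oa_s$, the other $b$-nodes to $oa_{1-s}$, and $y$ to $a_sb_i$. In the second, reverse the choice of every $b$-node and attach $y$ to $a_sb_j$. Both graphs are chordal and satisfy (3), which proves the claim.

We will use the following observation about any one copy.

$(*)$ If a graph contains $a_sb_i$ or $a_sb_j$ for all $s$ and $i<j$, then each $a_s$ has at least three neighbours among the $b$-nodes. The graph then contains a cycle $a_0,b,a_1,b'$.

The dual polyhedron $\mathsf P$ of Studený et al. (2020) is the set of non-decreasing $\lambda$ with $\lambda(\emptyset)=0$, $\lambda(N)=1$ and $\langle m_G,\lambda\rangle\ge1$ for all chordal $G$. By their Theorem 5, the conjecture is equivalent to $\rho_n=1$, where
$$\rho_n:=\min\{\langle m,\lambda\rangle: c\in Q_N,\ \lambda\in\mathsf P\}.$$

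**Proposition 11 (the conjecture fails by a linear factor)** One always has $\rho_n\ge1/n$. For $n=18t+1$ one has $\rho_n\le18/(n+17)$.

**Proof** The inequality for the empty graph gives a node $j$ with $\lambda(\{j\})\ge1/n$. Write $\lambda$ as the integral of the indicators of its upper level sets. Those of level at most $1/n$ satisfy (3), and the others contribute non-negatively by Lemma 2(b). Hence $\rho_n\ge1/n$.

For the upper bound use Example 2. Let $\mathcal K$ consist of all subsets of the triples occurring in (6). Put $\lambda=0$ on $\emptyset$ and on the singletons $\{a_s\}$ and $\{b_i\}$. Put $\lambda=1$ on the rest of $\mathcal K$ and $\lambda=t+1$ outside $\mathcal K$. This function is non-decreasing, and (6) gives $\langle m,\lambda\rangle=1$.

It remains to show that $\langle m_G,\lambda\rangle\ge t+1$ for every chordal $G$, since then $\lambda/(t+1)\in\mathsf P$. All nodes contribute non-negatively in (2). If $G$ has a complete set outside $\mathcal K$, start the perfect ordering with it, and the bound follows. Otherwise start with $o$, which contributes 1. A node $y_{s,ij}$ contributes 1 unless its set of earlier neighbours is $a_sb_i$ or $a_sb_j$. If no $y$-node of some copy contributed, $(*)$ would give a 4-cycle, and neither of its chords belongs to $\mathcal K$. Thus every copy contributes at least 1. ∎

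**Example 3** Take $t=1$ in Example 2. Assign an independent fair bit to each of the sets
$$oa_s,\qquad ob_i,\qquad ya_s,\qquad yob_ib_j\qquad(y=y_{s,ij}).$$
Let each variable list the bits of the sets containing it. Add private fair bits so that, with $r=2^7$, the $a$- and $b$-nodes have $r$ states, the $y$-nodes have $r^3$ states and $o$ has $r^4$ states. The entropy $h(T)$ is $\log2$ times the number of bits seen by $T$. From (6) one reads off $\langle m,h\rangle=h(N)$ and $\sum_Tm(T)(r_T-1)<19r^6$.

By (2), a chordal graph has $\langle m_G,h\rangle\ge h(N)+\log2$ unless every listed set is connected in $G$. Assume they all are. Then $G$ has a complete set with $r^7$ states, for the following reason.

- If some $y$ is adjacent to $o$, take $oy$.
- Otherwise each $y_{s,ij}$ is adjacent to some $b_l$ with $l\in\{i,j\}$, and the cycle $o,a_s,y,b_l$ forces the edge $a_sb_l$. By $(*)$ and chordality, the $a$- and $b$-nodes contain a triangle. Add $o$ to it.

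Hence $G$ has dimension at least $r^7-1>19r^6$.

All marginals are uniform on their supports. So $h(T)-\hat h(T)$ is the divergence of the empirical marginal from the true one, and $M(h-\hat h)$ is bounded in probability by (9) below. For BIC one has $\gamma\to\infty$ and $\gamma/M\to0$. Therefore, with probability tending to one, the point (6) scores strictly better than every chordal graph.

We have not tried to optimize the exponents in (5). The least sample size that guarantees tightness remains open, as does an analogous bound for the BDeu score.

## Appendix A. Proof of Theorem 5

**Proof** First we remove the clique size limit. Add to $K(T)$ the number of subsets of $T$ of size greater than $k$, multiplied by $\tau+1$. This preserves the assumptions on $K$ and does not change $\langle m,K\rangle$ on $Q_N^k$. Afterwards, $\tau$ is the minimum over all triangulations of $H$.

Define $\varphi\ge0$ on connected sets by
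$$\varphi(R):=\min_{v\in R}\Bigl[K(\partial R\cup\{v\})-K(\partial R)+\sum_{R'\in\mathrm{comp}(R\setminus\{v\})}\varphi(R')\Bigr].\tag{7}$$
Recursions of this kind go back to Arnborg et al. (1987). We claim that $f_\varphi(\emptyset)\ge\tau$.

To see this, unfold (7) from the components of $H$, always choosing a minimizing node. Each node $v$ is chosen exactly once, in some set $R_v$. Join $v$ to all nodes of $B_v:=\partial R_v$ and call the resulting graph $G$.

The components of $H$ have empty boundary, and $\partial R'\subseteq\partial R\cup\{v\}$ in (7). By induction, each $B_v$ is complete in $G$ and consists of nodes chosen before $v$. Thus the order of choice is perfect. The ends of an edge $uv$ of $H$ stay in a common set until one of them, say $u$, is chosen, and then $u\in\partial R_v$. So $G$ is a triangulation of $H$. By (2), $\langle m_G,K\rangle=f_\varphi(\emptyset)$, which proves the claim.

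Put $\sigma:=\min(\varphi,\tau)$. Truncation is subadditive on non-negative numbers. Hence $f_\sigma(\emptyset)\ge\tau$ and
$$\sigma(R)\le K(\partial R\cup\{v\})-K(\partial R)+\sum_{R'\in\mathrm{comp}(R\setminus\{v\})}\sigma(R')\qquad\text{for all }v\in R.\tag{8}$$

Next we show that $K+f_\sigma$ is non-decreasing. Let $v\notin T$ and let $R$ be the component of $H[N\setminus T]$ containing $v$. Adding $v$ to $T$ changes the function by
$$K(Tv)-K(T)-\sigma(R)+\sum_{R'\in\mathrm{comp}(R\setminus\{v\})}\sigma(R').$$
Since $\partial R\subseteq T$, supermodularity and (8) show that this is non-negative.

Lemma 2(b) now gives $\langle m,K\rangle+\langle m,f_\sigma\rangle\ge\tau$, and Lemma 4 gives $\langle m,f_\sigma\rangle\le n\tau\Delta_H(c)$. ∎

## Appendix B. Proofs of Theorems 7 and 9

We begin with three observations common to both proofs.

*A criterion for tightness.* It suffices to show that, for all $F'$ near $F$ with $F'(\emptyset)=0$, some $k$-triangulation of $H$ minimizes $\langle m,F'\rangle$ over $Q_N^k$. Indeed, let $c$ be an optimal vertex for $F$. It is the unique minimizer for some $F''$, and by (1) we may take $F''(\emptyset)=0$. Then it is the unique minimizer for $F+sF''$ for every $s>0$. Taking $s$ small shows that $c$ is the imset of a $k$-triangulation.

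*The empirical divergence.* Let $\ell(T)$ be the sample average of $-\log p(X_T)$, where $p$ denotes probabilities under $P$. Let $D(T)$ be the Kullback–Leibler divergence of the empirical marginal on $T$ from the true one. Then $\hat h=\ell-D$. The function $D$ is non-decreasing by the data processing inequality, and $D(\emptyset)=0$.

Agrawal (2020, Theorem I.3) proved that $\mathbb E\,e^{tD(T)}\le(1-t/M)^{-(r_T-1)}$ for $0\le t<M$. With $t=M/2$ this gives
$$\Pr[MD(T)>z]\le2^{r_T}e^{-z/2}.\tag{9}$$

*Averages of log-probabilities.* Let $R,B$ be disjoint, $Z:=-\log p(X_R\mid X_B)$ and $b\ge\max(1,\log r_R)$. Since $\mathbb Ee^Z\le r_R$, Jensen's inequality gives $\mathbb Ee^Y\le e$ for $Y:=Z/b\ge0$. For $|s|\le1$,
$$\log\mathbb Ee^{s(Y-\mathbb EY)}\le\mathbb E(e^{sY}-1-sY)\le s^2\,\mathbb E(e^Y-1-Y)\le2s^2.$$
By Chernoff's bound, the sample average $\bar Z$ satisfies
$$\Pr\bigl[|\bar Z-\mathbb EZ|>\eta\bigr]\le2\exp\Bigl(-\frac{M\eta^2}{8b^2}\Bigr)\qquad\text{for }0<\eta\le4b.\tag{10}$$

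**Proof of Theorem 7** Write
$$F=M\ell+K,\qquad\text{where }K(T):=\gamma(r_T-1)-MD(T).$$
Let $c\in Q_N^k$ and $\Delta:=\Delta_H(c)$. The two random events used below do not depend on $c$.

*The term $M\ell$.* The chain rule and the Markov property give, for every $T$ and every $x$ with $p(x)>0$,
$$p(x)=p(x_T)\prod_{R\in\mathrm{comp}(N\setminus T)}p(x_R\mid x_{\partial R}).$$
Thus $\ell-\ell(N)$ and $h-h(N)$ are component sums. By Lemma 4,
$$\langle m_G,\ell\rangle=\ell(N)\quad\text{and}\quad\langle m_G,h\rangle=h(N)\qquad\text{for every triangulation }G\text{ of }H.\tag{11}$$
Moreover, $\ell-\ell(N)=h-h(N)+f_\sigma$, where $\sigma(R)$ is the mean of $-\log p(X_R\mid X_{\partial R})$ minus its sample average.

Apply (10) with $b=\beta$ and $\eta=\varepsilon/(2n^3)$ to the at most $2^n$ connected sets. By the third condition in (5), one has $\max|\sigma|\le\eta$ with probability at least $1-\alpha/2$. On this event Lemma 4 gives
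$$\langle m,f_\sigma\rangle\ge-\varepsilon\Delta/n^2.$$

If $H$ has edges, choose one with $1-c(uv)\ge2\Delta/n^2$ and a set $U$ attaining its strength. Order $N$ so that $U_v=U$. Lemma 2(c) gives
$$\langle m,h\rangle\ge h(N)+2\varepsilon\Delta/n^2,$$
and this also holds if $H$ has no edges. Adding the two estimates, we obtain
$$\langle m,M\ell\rangle\ge M\ell(N)+M\varepsilon\Delta/n^2.\tag{12}$$

*The term $K$.* Put $\xi:=4e^{-\gamma/5}$, so that $\xi\le\alpha/(4n)$ by (5). Since $r_T\ge2|T|$, inequality (9) gives
$$\Pr[MD(T)>\gamma r_T/5]\le(2e^{-\gamma/10})^{r_T}\le\xi^{|T|}.$$
The sum over non-empty $T$ is $(1+\xi)^n-1\le\alpha/2$. So, with probability at least $1-\alpha/2$, one has $MD(T)\le\gamma r_T/5$ for all $T$.

On this event $K(\{v\})>0$ for every $v$. Since $D(S)\le D(Su)+D(Sv)$, also
$$-K(u,v\mid S)\ \ge\ \gamma r_S(r_u-1)(r_v-1)-MD(Suv)\ \ge\ \gamma r_{Suv}\Bigl(\frac14-\frac15\Bigr)>0.$$
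Hence $K$ is strictly supermodular and increasing.

Let $\tau$ be as in Theorem 5. Lemma 2(b) gives $\langle m_G,D\rangle\ge0$ for every chordal $G$, so $\tau\le\gamma d$. By the second condition in (5), $n\tau<M\varepsilon/n^2$.

*The sum of the two terms.* On the intersection of the two events, (12) and Theorem 5 give
$$\langle m,F\rangle\ \ge\ M\ell(N)+\tau+\Bigl(\frac{M\varepsilon}{n^2}-n\tau\Bigr)\Delta\ \ge\ M\ell(N)+\tau.$$
By (11), the last value is attained by a $k$-triangulation of $H$. All the inequalities required of $K$ and $\tau$ are strict, so they survive small changes of $K$ that keep $K(\emptyset)=0$. The criterion for tightness completes the proof. ∎

**Proof of Theorem 9** This time write $F=Mh+K$, where $K(T):=\gamma(r_T-1)+M(\hat h(T)-h(T))$. Let $K(T)=\sum_{S\subseteq T}\kappa(S)$.

*Sampling errors.* We take $C\ge1$, so the assumptions give $\gamma\ge\gamma^2/M\ge C^2\log(n/\alpha)$. There are at most $n^k$ non-empty sets $T$ of size at most $k$. For each of them apply (9) with $z=2^{-k-2}\gamma$, and (10) with $R=T$, $B=\emptyset$, $b=k\log r$ and $\eta=z/M$. The total probability of failure is at most
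$$n^k\Bigl[2^{r^k}\exp(-2^{-k-3}\gamma)+2\exp\Bigl(-\frac{\gamma^2}{2^{2k+7}Mb^2}\Bigr)\Bigr].$$
This is at most $\alpha$ if $C$ is large in terms of $k$ and $r$. If no failure occurs, $\kappa(S)$ differs from $\gamma\prod_{i\in S}(r_i-1)$ by at most $\gamma/2$. Hence
$$0<\kappa(S)<2r^k\gamma\qquad\text{for }1\le|S|\le k.\tag{13}$$

*The term $K$.* Let $c\in Q_N^k$. If $S$ is complete in $H$ and $|S|\ge2$, apply Lemma 4 on the ground set $S$ with $\sigma\equiv1$. This gives
$$c(S)\ge1-|S|\,\Delta_{H[S]}(c).\tag{14}$$

For a clique $A$ of $H^+$, let $\mathcal I_A$ consist of its subsets of size at most $k$ that are not complete in $H$. These families are disjoint by the assumption on $H^+$. Let $\tau_A$ be the least value of $\sum_{S\in\mathcal I_A}\kappa(S)c_{G}(S)$ over $k$-triangulations $G$ of $H[A]$, and let $G_A$ attain it. Theorem 5 on the ground set $A$ gives
$$\sum_{S\in\mathcal I_A}\kappa(S)c(S)\ge\tau_A\bigl(1-|A|\,\Delta_{H[A]}(c)\bigr),\tag{15}$$
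which is trivial if $|A|=1$.

The graphs $G_A$ are glued along complete sets of $H$, following a junction tree of $H^+$. Their union $G^*$ is therefore a $k$-triangulation of $H$, and
$$\langle m_{G^*},K\rangle=\sum_{S\text{ complete in }H}\kappa(S)+\sum_A\tau_A.$$
We have $|S|,|A|\le\nu+1$, and each edge lies in at most $2^\nu$ complete sets of $H^+$. By (13), $\tau_A\le2^{\nu+2}r^k\gamma$. Sum (14) with weights $\kappa(S)$, add (15), and discard the remaining non-negative terms of $\langle c,\kappa\rangle$. The result is
$$\langle m,K\rangle\ge\langle m_{G^*},K\rangle-C'\gamma\,\Delta_H(c),$$
where $C'$ depends only on $k,r,\nu$.

*The term $Mh$.* Greedy colouring partitions the edges of $H$ into at most $2\nu^2$ induced matchings. Take a matching $u_1v_1,u_2v_2,\dots$ with the largest deficit and begin the ordering of $N$ with $u_1,v_1,u_2,v_2,\dots$. Then $U_{v_i}$ contains $\partial\{u_i,v_i\}$. By the Markov property,
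$$h(u_i,v_i\mid S\cup U_{v_i})=h(u_i,v_i\mid N\setminus u_iv_i)\ge\varepsilon$$
for every $S$ avoiding $u_i$ and $v_i$. Lemma 2(c) gives $\langle m,h\rangle\ge h(N)+\varepsilon\Delta_H(c)/(2\nu^2)$.

If $C\ge2\nu^2C'$, the two estimates and (11) show that $G^*$ minimizes $\langle m,F\rangle$ over $Q_N^k$. The only property of $K$ used was the open condition (13), so the criterion for tightness applies. ∎

## Appendix C. Proof of Theorem 10

The graphs constructed below are the *windmill farms* of Karger and Srebro (2001). The top-down sampling follows the idea of Garg et al. (2000).

**Proof** By Lemma 2(b) and Farkas' lemma, there are numbers $x(v\mid S)\ge0$, for $v\notin S$ and $|S|<k$, such that
$$m=\delta_\emptyset+\sum_{v,S}x(v\mid S)(\delta_{Sv}-\delta_S).\tag{16}$$
For $v\notin B$ put $y(v\mid B):=\sum_{S\supseteq B,\,v\notin S}x(v\mid S)$. Summing (16) over the supersets of a non-empty set $A$ gives
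$$c(A)=\sum_{v\in A}y(v\mid A\setminus\{v\}).\tag{17}$$
In particular, $y(v\mid B)\le c(Bv)\le c(B)$.

*The random graph.* A *word* is a sequence of at most $k$ distinct nodes. Put $\theta:=1/(2k)$. Toss an independent coin for every non-empty word. If the word has last letter $v$ and set of earlier letters $B$, its coin succeeds with probability $\theta\,y(v\mid B)/c(B)$, where $0/0:=0$.

A word is *alive* if the coins of all its non-empty prefixes succeed. An alive word is *clean* if the only alive words ending in one of its letters are its own prefixes. Prefixes of clean words are clean, and each node ends at most one clean word.

Let $B_v$ be the set of earlier letters of the clean word ending in $v$, or $\emptyset$ if there is none. Joining each $v$ to $B_v$ gives a graph $G$ for which the ordering by $|B_v|$ is perfect. Its cliques have at most $k$ nodes.

*Counting extensions.* Fix a word with letter set $B$, where $c(B)>0$. For $A\supseteq B$ let $z(A)$ be the expected number of its alive extensions with letter set $A$, given that it is alive. Induction using (17) gives
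$$z(A)\le\theta^{|A\setminus B|}\,c(A)/c(B),\tag{18}$$
with equality if the fixed word is empty. So the expected number of its alive extensions ending in a given node $u\notin B$ is at most
$$\frac{\theta}{c(B)}\sum_{A\supseteq B,\,u\notin A}\theta^{|A\setminus B|}y(u\mid A)=\frac{\theta}{c(B)}\sum_{S\supseteq B,\,u\notin S}x(u\mid S)(1+\theta)^{|S\setminus B|}\le\theta(1+\theta)^k\le\frac1k.$$

*The probability of being clean.* Condition on a word of length $t$ being alive. Call another word a *rival* if it ends in one of these $t$ letters and is not a prefix of the given word. Group the rivals by their last letter and their longest common prefix with the given word. That prefix has length below $k$, so there are at most $kt$ groups. By the last estimate, the conditional probabilities $\pi_1,\pi_2,\dots$ that the rivals are alive have sum at most $t$. Each of them is at most $\theta$.

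Decreasing events in a product of independent coins are positively correlated (Harris, 1960). Hence the word is clean with conditional probability at least
$$\prod_i(1-\pi_i)\ge4^{-\sum_i\pi_i}\ge4^{-t}.$$
Together with the equality in (18), this gives
$$\Pr[B_v=S]\ge(\theta/4)^{|S|+1}\,y(v\mid S)\ge(8k)^{-k}x(v\mid S).$$
All increments $w(Sv)-w(S)$ are non-negative. Comparing (2) with (16), we obtain $\mathbb E\langle m_G,w\rangle\ge(8k)^{-k}\langle m,w\rangle$. ∎

## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66:6297–6302, 2020.

S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8:277–284, 1987.

A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *Advances in Neural Information Processing Systems 20*, 2007.

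N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37:66–84, 2000.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

R. Hemmecke, S. Lindner, and M. Studený. Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning*, 53:1336–1349, 2012.

K. Kangas, T. Niinimäki, and M. Koivisto. Learning chordal Markov networks by dynamic programming. In *Advances in Neural Information Processing Systems 27*, pages 2357–2365, 2014.

D. Karger and N. Srebro. Learning Markov networks: maximum bounded tree-width graphs. In *Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms*, pages 392–401, 2001.

S. L. Lauritzen. *Graphical Models*. Clarendon Press, Oxford, 1996.

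M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *Uncertainty in Artificial Intelligence 20*, pages 410–417, 2004.

Y. Niu, D. Pati, and B. K. Mallick. Bayesian graph selection consistency under model misspecification. *Bernoulli*, 27:637–672, 2021.

H. Norde and H. Reijnierse. A dual description of the class of games with a population monotonic allocation scheme. *Games and Economic Behavior*, 41:322–343, 2002.

G. E. Schwarz. Estimating the dimension of a model. *Annals of Statistics*, 6:461–464, 1978.

K. S. Sesh Kumar and F. Bach. Convex relaxations for learning bounded-treewidth decomposable graphs. In *JMLR Workshop and Conference Proceedings 28: ICML 2013*, pages 525–533, 2013.

Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2:378–394, 1990.

N. Srebro. Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143:123–138, 2003.

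M. Studený and J. Cussens. Towards using the chordal graph polytope in learning decomposable models. *International Journal of Approximate Reasoning*, 88:259–281, 2017.

M. Studený, J. Cussens, and V. Kratochvíl. Dual formulation of the chordal graph conjecture. In *Proceedings of Machine Learning Research 138: PGM 2020*, 2020.

M. Studený, J. Cussens, and V. Kratochvíl. The dual polyhedron to the chordal graph polytope and the rebuttal of the chordal graph conjecture. *International Journal of Approximate Reasoning*, 138:188–203, 2021.
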